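# Sharp Approximation Exponents for Deep Networks with Encoded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how well deep networks approximate smooth functions when their $n$ inputs are first packed into $r<n$ real numbers by an arbitrary, possibly discontinuous, map. For smoothness $m$, width $N$ and fixed depth $l\ge3$, the best error that can be guaranteed for all smooth non-polynomial transfer functions is $N^{-\min\{lr/(n-r+r/m),\,2m/n\}}$, up to logarithms. We also find the exact exponent for the Hilbert curve encoding of McCane and Szymanski, which can be much smaller.

## 1 Introduction

Deep networks that see their whole input are well understood. On functions of $n$ variables with $m$ bounded derivatives, ReLU networks of width $N$ and large depth $l$ achieve error about $(Nl)^{-2m/n}$ (Lu et al., 2021; Siegel, 2023; Yang, 2024), and smooth transfer functions achieve nearly the same rate in $l$ (Yarotsky and Zhevnerchuk, 2020).

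Less is known when the input must pass through a bottleneck. McCane and Szymanski (2018, Theorem 4) reduce the dimension with a Hilbert curve of level $k$ and state the bound $O(2^{-k})+c^lN^{-m(ln+1)/(n(n+1))}$. Their underlying induction assumes that a rescaled residual stays in the Sobolev ball, which need not hold, and we will see that the error cannot in general decay exponentially with depth. Their proposal nevertheless raises two questions. How much does reducing the dimension really cost, and is the Hilbert curve the right way to do it?

We answer both. The code dimension $r$, which they take equal to $N$, is here a separate parameter. At each fixed depth $l\ge3$ the error is $N^{-\gamma}$ up to logarithms, with $\gamma$ as follows.

| Encoder | Exponent $\gamma$ |
|---|---|
| Best possible | $\min\left\{\dfrac{lr}{n-r+r/m},\ \dfrac{2m}{n}\right\}$ |
| Hilbert curve, at its best level | $\min\left\{\dfrac{l}{n-r+1},\ \dfrac{2m}{n}\right\}$ |

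The upper bounds hold for every transfer function that McCane and Szymanski allow, and the lower bounds hold for every rational one. Neither exponent can therefore be improved under their hypotheses. For example, when $n=m=10$ and $r=5$, three layers give $\gamma=2$ with the best encoder and $\gamma=1/2$ with the Hilbert curve, which needs twelve layers to catch up. At any fixed width above an absolute constant, the best error has order exactly $l^{-2m/n}$.

The closest earlier result is due to Bailey and Telgarsky (2018). They show that ReLU generators filling an $n$-cube from $r$ inputs have exponent at most $lr/(n-r)$, and attain it under divisibility conditions. A generator only has to produce the coordinates. Producing every smooth function of them costs the extra term $r/m$. Schmidt-Hieber (2021) shows that a space-filling encoding loses nothing for smoothness at most one, and observes an apparent loss for higher smoothness. Our bounds quantify such a loss at each depth.

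## 2 Definitions

We keep close to the notation of McCane and Szymanski. Fix integers $m\ge1$ and $1\le r<n$, and put
$$I^n=[-1,1]^n,\qquad s=n-r+1,\qquad \beta=\frac{r}{n-r+r/m}.$$
We write $|x|$ for the maximum norm and $\{u\}$ for the fractional part. Throughout, $N\ge2$. The constants $c,C>0$ depend only on $m$, $n$ and $\sigma$, and also on $l$ in statements that fix $l$.

**Definition 1 ($W^{m,\infty}(I^n)$).** The Sobolev ball. It consists of the $f\in C^m(I^n)$ with $\sum_{|\alpha|_1\le m}\|\partial^\alpha f\|_\infty\le1$.

**Definition 2 ($\sigma$).** An admissible transfer function. This is an infinitely differentiable function on $\mathbb R$ that agrees with a polynomial on no interval. A rational example is $1/(1+u^2)$.

**Definition 3 ($V_{N,r,l}$).** The fully connected networks with $r$ inputs and $l$ hidden layers of at most $N$ units. Each unit applies $\sigma$ to an affine function of the previous layer, and the output is affine in the last layer.

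The lower bound proofs are unchanged if every layer also reads the inputs and carries a linear approximation neuron, and the output reads every layer.

**Definition 4 ($\mathcal E$).** The error of an encoder. An encoder is any map $\phi:I^n\to\mathbb R^r$, and $\phi(x)$ is the *code* of $x$. We set
$$\mathcal E(\phi)=\sup_{f\in W^{m,\infty}(I^n)}\ \inf_{g\in V_{N,r,l}}\ \sup_{x\in I^n}|f(x)-g(\phi(x))|.$$
The encoder may depend on $N$ and $l$, but not on $f$.

**Definition 5 ($\phi_k$).** The Hilbert encoder of level $k$. Let $H:[0,1]\to I^s$ be a Hilbert curve. We use only its continuity and self-similarity: for each $k$ and $0\le i<2^{sk}$,
$$H\big((i+\tau)2^{-sk}\big)=y_{k,i}+2^{-k}O_{k,i}H(\tau)\qquad(0\le\tau\le1),\tag{1}$$
or the same holds with $H(1-\tau)$ on the right. Here $O_{k,i}$ is a symmetry of the cube, and the $y_{k,i}$ run through the centres of the dyadic subcubes of level $k$. For $x'$ in the $i$th subcube and $z\in I^{r-1}$, put $\phi_k(x',z)=(i2^{-sk},z)$, breaking ties arbitrarily.

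**Definition 6 (Degree and type).** A *rational function of degree $D$* is a quotient of polynomials of degree at most $D$ whose denominator has no real zero. A function on an open set has *type $D$* if it is the sum of such a function and a locally constant function.

## 3 Approximation Bounds

We begin with two classical results. Jackson's theorem (see Timan, 1963) says that a function on $I^n$ with continuous derivatives up to order $p$, all bounded by 1, is within $C_pK^{-p}$ of a polynomial of total degree at most $K$. Apply it to the Taylor coefficients of $f\in W^{m,\infty}(I^n)$. For each integer $K\ge1$ we obtain polynomials $P_\alpha$ of degree at most $K$, bounded by $C$ on $I^n$, with
$$\Big|f(x)-\sum_{|\alpha|_1<m}P_\alpha(y)(x-y)^\alpha\Big|\le CK^{-m}\qquad(x,y\in I^n,\ |x-y|\le6\pi n/K).\tag{2}$$

Warren's bound, in the form given by Bartlett et al. (2019), says that $p\ge w$ polynomials of degree at most $d$ in $w$ variables realise at most $2(2epd/w)^w$ patterns of positivity.

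For the lower bounds we need Bézout's inequality to survive the addition of locally constant functions. The proof uses the Rolle argument of Khovanskii (1991).

**Lemma 1 (Counting Components).** *Let $\rho$ be a polynomial of degree at most $D$, where $D\ge1$, and let $U=\{t\in\mathbb R^r:\rho(t)\ne0,\ \|t\|_2<R\}$. If $F_1,\dots,F_j$ have type $D$ on $U$, $0\le j\le r$, and $a$ is a regular value of $F=(F_1,\dots,F_j)$, then $\{F=a\}$ has at most $CD^r$ components.*

*Proof.* Put $\xi=\rho^2(R^2-\|t\|_2^2)$. It is positive on $U$, and $\{\xi\ge\eta\}$ is a compact subset of $U$ for every $\eta>0$. The derivatives of the $F_i$ are rational of degree $2D$, so they are bounded on $U$.

Suppose $j<r$, and take any $p$ components. Choose a linear function $\ell$ that is constant on none of them, and let $\Gamma$ be the Gram determinant of $\nabla F_1,\dots,\nabla F_j,\nabla\ell$. On each chosen component, $\xi\Gamma$ is positive somewhere and has infimum zero. Indeed, on a compact component $\Gamma$ vanishes where $\ell$ is largest, and on a non-compact one $\inf\xi=0$.

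By Sard's theorem there is a small $\eta>0$ such that $\{F=a,\ \xi\Gamma=\eta\}$ is a regular level set meeting all $p$ components. Its equations have type $CD$. Repeating this step reduces the lemma to the case $j=r$.

Now suppose $j=r$ and that $F=a$ has $p$ nondegenerate solutions. Let $\Delta$ be the Jacobian determinant of $F$. The solutions persist under small changes of $a$, so we may assume that the first $r-1$ equations define a regular curve. Choose a regular value $\eta>0$ of $\xi\Delta^2$ on this curve, smaller than its values at the $p$ solutions.

The part of the curve where $\xi\Delta^2\ge\eta$ is a compact one-dimensional manifold along which $F_r$ has nonzero derivative. It is therefore a union of arcs, each containing at most one solution. The endpoints give at least $p$ nondegenerate solutions of
$$F_1=a_1,\quad\dots,\quad F_{r-1}=a_{r-1},\quad \xi\Delta^2=\eta.$$
We have replaced one equation by a rational equation of degree $CD$. Do this for each equation in turn and clear denominators. Bézout's inequality gives $p\le CD^r$. ∎

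Next we bound the volume that one decoder can recover. Counting cubes through their faces goes back to Vitushkin (see Yomdin and Comte, 2004). Lemma 1 lets us translate each component separately, which gains the factor $h^r$.

**Lemma 2 (Decodable Volume).** *Let $0<\epsilon\le h$, let $X:\mathbb R^r\to\mathbb R^n$ have rational coordinates of degree $D$, and let $\rho$ be a polynomial of degree at most $D$. Suppose that $A\subset\mathbb R^n$ and $\phi:A\to\{\rho\ne0\}$ satisfy:*

1. *$|X(\phi(x))-x|\le\epsilon$ for all $x\in A$;*
2. *$|x-x'|\le h$ whenever $\phi(x)$ and $\phi(x')$ lie in the same component of $\{\rho\ne0\}$.*

*Then $A$ has outer Lebesgue measure at most $CD^rh^r\epsilon^{n-r}$.*

*Proof.* Outer Lebesgue measure is continuous along increasing unions, so we may assume that all codes lie in the set $U$ of Lemma 1. For each component $\Omega$ of $U$, pick $y_\Omega\in A$ with code in $\Omega$, or put $y_\Omega=0$ if there is none. Define $F=X-y_\Omega$ on $\Omega$. Its coordinates have type $D$.

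Take a cubical grid of side $\epsilon$ in $\mathbb R^n$. By Sard's theorem we can translate it so that, for each $S\subset\{1,\dots,n\}$, the projections of all grid points are regular values of $F_S=(F_i)_{i\in S}$. For $|S|>r$ this means that they are not attained.

Call $(\Omega,Q)$ *occupied* if $Q$ is a closed grid cube meeting both $F(\Omega)$ and $[-2h,2h]^n$. Every $x\in A$ is within $\epsilon$ of $y_\Omega+Q$ for some occupied pair. It suffices to show that there are at most $CD^r(h/\epsilon)^r$ such pairs.

Given one, choose a face of $Q$ of least dimension that meets $F(\Omega)$, say at $F(t)$ with $t\in\Omega$. We allow $Q$ itself as a face. The face spans a flat $\{y:y_S=a\}$ with $|S|\le r$. The component of $\{F_S=a\}$ through $t$ lies in $\Omega$, so its image avoids the relative boundary of the face. Being connected, that image lies in the relative interior of the face.

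Thus $S$, $a$ and this component determine $\Omega$ and the face, and they determine $Q$ up to $2^r$ choices. There are at most $C(h/\epsilon)^r$ choices of $(S,a)$, and Lemma 1 allows $CD^r$ components for each. ∎

**Theorem 1 (Lower Bound for Every Encoder).** *Let $\sigma$ be admissible and rational. For all $N\ge2$, $l\ge1$ and every encoder $\phi$,*
$$\mathcal E(\phi)\ge c\Big[(N^l\log N)^{-\beta}+(N^2l^2\log N)^{-m/n}\Big].$$

*Proof.* Putting each layer over a common denominator shows that a network is rational of degree $D=(CN)^l$, jointly in its inputs and its $w\le CN^2l$ weights.

Divide $I^n$ into $K^n$ equal cells, and call the concentric cube of half the side the *core* of a cell. The cores have side $1/K$ and total volume 1. Scaling a fixed bump function gives $c_0\in(0,1/2]$ such that every assignment of values $\pm c_0K^{-m}$ to the cores extends to a member of $W^{m,\infty}(I^n)$.

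Let $\epsilon>\mathcal E(\phi)$ and $K=\lfloor(c_0/\epsilon)^{1/m}\rfloor$. We may assume $K\ge2$, since otherwise $\epsilon\ge c$. For every assignment of signs to the cores, some network then has exactly those signs at the codes of all core points.

In particular, $K^n$ codes are shattered. Warren's bound gives
$$K^n\le Cw\log D\le CN^2l^2\log N,\tag{3}$$
which proves the second term. This part is the usual VC argument, as in Yarotsky and Zhevnerchuk (2020).

For the first term, number the cells in binary. For each of the $\lceil n\log_2K\rceil$ bits, choose a network whose sign gives that bit, and let $\rho$ be the product of their numerators. Each component of $\{\rho\ne0\}$ contains codes from at most one core.

The functions $x_i/2$ belong to $W^{m,\infty}(I^n)$, so there are networks $X_i$ with $|X(\phi(x))-x|\le2\epsilon\le1/K$. Apply Lemma 2 to the union of the cores, with $h=1/K$:
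$$1\le C(D\log K)^rK^{-r}\epsilon^{n-r}\le C(D\log K)^r\epsilon^{r/\beta}.\tag{4}$$
By (3), $\epsilon\ge c\,(D\log(Nl))^{-\beta}$. This proves the first term when $l\le1+2m/(n\beta)$. For larger $l$, the first term is at most a constant times the second. ∎

The locality of the Hilbert curve allows a much smaller $h$ in Lemma 2, and so forces a larger error.

**Theorem 2 (Lower Bound for the Hilbert Encoder).** *Let $\sigma$ be admissible and rational, and fix $l\ge1$. For every level $k$,*
$$\mathcal E(\phi_k)\ge c\Big[2^{-k}+N^{-l/s}+(N^2\log N)^{-m/n}\Big].$$

*Proof.* The last term comes from Theorem 1. Let $\epsilon>\mathcal E(\phi_k)$, and set $z=0$, so that the networks have one input. The interior of a level $k$ subcube has a single code, so the function $x_1/2$ shows that $\epsilon\ge2^{-k-1}$.

With $D=(CN)^l$ as before, let $j$ be least with $2^{sj}\ge D$. It remains to prove $\epsilon\ge c2^{-j}$, and we may assume $k>j$. Let $\rho$ have simple zeros at $i2^{-sj}-2^{-sk-1}$ for $0<i<2^{sj}$. Points whose codes share a component of $\{\rho\ne0\}$ lie in one subcube of level $j$.

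If $\epsilon\le2^{-j}$, apply Lemma 2 to $A=I^s$ in dimensions $1$ and $s$, with $h=2^{1-j}$ and $X$ as in Theorem 1. It gives $2^s\le C2^{sj}2^{-j}\epsilon^{s-1}$. Since $s\ge2$, we get $\epsilon\ge c2^{-j}$. ∎

The same obstructions apply to more familiar transfer functions.

**Corollary 1 (Other Transfer Functions).** *Fix $l$. Up to a power of $\log N$, Theorems 1 and 2 hold for piecewise polynomial $\sigma$, including ReLU. They also hold in this sense for the logistic function, $\tanh$ and softplus, if the weights are bounded by a fixed power of $N$.*

*Proof.* Suppose $\sigma$ has at most $d$ pieces of degree at most $d$, where $d\ge2$. Bartlett et al. (2019) bound the VC dimension by $CN^2\log(Nd)$, which replaces (3).

Run the $O(\log K)$ networks in the proof of Theorem 1 side by side. Applying Warren's bound in the $r$ inputs, one layer at a time, partitions $\mathbb R^r$ into at most $C(Nd^{l+1}\log K)^{lr}$ sets. On each set, all these networks agree with polynomials of degree at most $d^l$. Apply Lemma 2 to the core points coded into each set, and sum. This gives (4) with $N^l(d\log K)^C$ in place of $D\log K$.

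In Theorem 2 there is one input, so the sets can be taken to be intervals, at most $D=Cd^CN^l$ in number. Cut them further at the zeros of $\rho$, apply Lemma 2 to each piece with the polynomial 1 in place of $\rho$, and sum.

The three smooth functions are Lipschitz and approach affine functions exponentially fast at both ends. Taylor expansion on unit intervals therefore approximates them within $\eta$ on $\mathbb R$, with $d=O(\log(1/\eta))$. This replacement changes a network by at most $N^C\eta$. Take $\eta$ to be a sufficiently large negative power of $N$. ∎

We now construct networks that match these bounds. Fix a compact set containing the codes. Say that some continuous functions are *available* at layer $j$ if, for every tolerance, one network of the stated width approximates each of them uniformly on this set by an affine combination of its layer $j$ units. The inputs are available at layer 0. Constructions can be placed side by side. They can also be composed, by choosing the later layers first and then making the earlier ones accurate enough.

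The first part of the next lemma is the finite difference method used by Mhaskar (1996). The second uses the splitting of Paterson and Stockmeyer (1973).

**Lemma 3 (Polynomials in One and Two Layers).** *Let $u_1,\dots,u_p$ be available at layer $j$, and consider the polynomials in $u$ with degree less than $d_i$ in each $u_i$.*

1. *All of them are available at layer $j+1$, using $\prod d_i$ units.*
2. *Any one of them is available at layer $j+2$, using at most $2\cdot3^p(\prod d_i)^{1/2}$ units in each new layer.*

*Proof.* There is a point $b$ at which no derivative of $\sigma$ vanishes (see Pinkus, 1999). As $\eta\to0$,
$$\eta^{-|\alpha|_1}\sum_{\nu\le\alpha}(-1)^{|\alpha-\nu|_1}\binom\alpha\nu\sigma(b+\eta\,\nu\cdot u)\longrightarrow\sigma^{(|\alpha|_1)}(b)\,u^\alpha\tag{5}$$
uniformly. This proves the first part.

For the second, put $e_i=\lceil\sqrt{d_i}\rceil$ and $\tilde u_i=u_i^{e_i}$. Write the polynomial as $\sum_{\alpha_i<e_i}v_\alpha\tilde u^\alpha$, where each $v_\alpha$ has degree less than $e_i$ in $u_i$. One layer of $\prod(e_i+1)$ units makes all the $v_\alpha$ and $\tilde u_i$ available.

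By (5) for $\sigma'$, the polynomial is a limit of sums of $\prod e_i$ terms $v\,\sigma'(\theta)$, with $v$ linear in the $v_\alpha$ and $\theta$ affine in $\tilde u$. Each term is the limit of $[\sigma(\theta+\delta v)-\sigma(\theta)]/\delta$, which uses two units. ∎

In particular, carrying a function to the next layer costs at most two units. We also need cosines. By Taylor's theorem, for $M\ge1$ the cosine is within $e^{-M}$ on $[-M,M]$ of a polynomial of degree at most $CM$ that is bounded by 1 there. Follow this polynomial by $j-1$ copies of the Chebyshev polynomial $T_q$, which satisfies $T_q(\cos\theta)=\cos q\theta$ and is $q^2$-Lipschitz on $[-1,1]$. We obtain the following fact.

**(C)** If $\theta$ is affine in the code and $|\theta|\le Cq^j$, then a $[-1,1]$-valued function within $q^{2j}e^{-q}$ of $\cos\theta$ is available at layer $j$ with width $O(q)$.

Our encoder uses a surface with two scales. A slow Lissajous curve (compare Bos et al., 2017) visits the cells on which (2) holds, and a small fast oscillation fills each cell.

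**Lemma 4 (A Two-Scale Surface).** *Let $K\ge1$ be an integer, let $D\ge K^n$, and put*
$$h=6\pi n/K,\qquad Z(\tau)=(\cos\tau,\cos K\tau,\dots,\cos K^{n-1}\tau).$$
*There is a map $Y:\mathbb R^r\to\mathbb R^n$, each of whose coordinates is a sum of at most $r$ terms $a\cos(\omega t_i)$ with $|a|\le C$ and $0<\omega\le D$, such that every $x\in I^n$ has a $t\in[0,4\pi n]^r$ with*
$$|x-Z(t_1)|\le h,\qquad|x-Z(t_1)-Y(t)|\le C(K/D)^{r/(n-r)}.$$

*Proof.* We first describe a tuning step. Let $0<\omega_1\le\dots\le\omega_p$ with $p\le n$, let $J$ be a closed interval of length $2\pi n/\omega_1$, and let $u_j:J\to[-1,1]$ be $\omega_j$-Lipschitz. Then some $\tau\in J$ satisfies
$$\cos\omega_p\tau=u_p(\tau),\qquad|\cos\omega_j\tau-u_j(\tau)|\le4\pi n\,\omega_j/\omega_{j+1}\quad(j<p).\tag{6}$$
To see this, start at the left end of $J$. For $j=1,\dots,p$, move right by at most $2\pi/\omega_j$ to a zero of $\cos\omega_j\tau-u_j(\tau)$. The moves after the $j$th have total length at most $2\pi n/\omega_{j+1}$, which gives (6).

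Put $d=n-r$, $\lambda_1=(D/K^n)^{1/d}$, and $\lambda_i=D^{1/d}$ for $2\le i\le r$. Define
$$\omega_{ij}=D\lambda_i^{j-d-1}\quad(1\le j\le d+1),\qquad a_1=h,\qquad a_{i+1}=4\pi n\,a_i/\lambda_i.$$
Thus $\omega_{11}=K^n$, $\omega_{i1}=1$ for $i\ge2$, and $\omega_{i,d+1}=D$. Set
$$Y_j(t)=\sum_{i=1}^ra_i\cos(\omega_{ij}t_i)\quad(j\le d),\qquad Y_{d+i}(t)=h\cos(Dt_i)\quad(i\le r).$$

Given $x$, apply (6) with frequencies $1,K,\dots,K^{n-1}$ and constant targets $x_j$. This gives $\tau_0\in[0,2\pi n]$ with $|x-Z(\tau_0)|\le4\pi n/K$. Hence $|x-Z|\le h$ on $J=[\tau_0,\tau_0+2\pi nK^{-n}]$.

On $J$, apply (6) with frequencies $\omega_{1j}$ and the $K^n$-Lipschitz targets $(x_j-Z_j)/h$, $j\le d+1$. The resulting $t_1$ matches coordinate $d+1$ exactly and leaves residuals of size at most $a_2$ in the first $d$ coordinates.

For $i=2,\dots,r$, choose $t_i\in[0,2\pi n]$ by (6) with frequencies $\omega_{ij}$ and constant targets. The first $d$ targets are the current residuals divided by $a_i$, and the last is $(x_{d+i}-Z_{d+i}(t_1))/h$. This matches coordinate $d+i$ and leaves residuals of size at most $a_{i+1}$. The final error is at most
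$$a_{r+1}=CK^{-1}(K^n/D^r)^{1/d}=C(K/D)^{r/d}.\qquad∎$$

**Theorem 3 (Approximation with the Best Encoder).** *There is an absolute constant $N_0$ with the following property. Let $\sigma$ be admissible, $N\ge N_0$, and either $l\ge3$, or $r=1$ and $l\ge1$. Then some encoder satisfies*
$$\mathcal E(\phi)\le C\Big[N^{-\beta l}+(Nl)^{-2m/n}\Big].$$

*Proof.* We treat $l\le l_0$ and $l>l_0$ separately. The threshold $l_0=l_0(m,n)$ is determined by the second case.

*Bounded depth.* For an integer $q\ge2$, put $D=q^l$ and $K=\lfloor\min(q^{2/n},D^{\beta/m})\rfloor$. Then $K^n\le D$. This is clear for $l\ge2$, and for $l=r=1$ it follows from $\beta\le m/n$.

Let $\phi(x)$ be the point $t$ of Lemma 4. Since $(1-\beta/m)\,r/(n-r)=\beta$, (2) shows that
$$G(t)=\sum_{|\alpha|_1<m}P_\alpha(Z(t_1))\,Y(t)^\alpha$$
satisfies
$$|f(x)-G(\phi(x))|\le CK^{-m}+C(K/D)^{r/(n-r)}\le C\big(q^{-\beta l}+q^{-2m/n}\big).$$

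Expanding the products of cosines writes $G$ as a sum of at most $C$ terms $p(t_1)\cos(\omega\cdot t)$. Here $|\omega|\le mD$, and $p$ is a cosine polynomial of degree at most $K^n\le q^2$, bounded by $C$.

Suppose $l\ge3$. Replace $p$ by an algebraic polynomial of degree $O(q^2)$, with error $O(q^2e^{-q})$. By Lemma 3 it is available at layer 2 with width $O(q)$, and we carry it to layer $l-1$. By (C), an approximation $u$ to $\cos(\omega\cdot t/q)$ is available at that layer too. The last layer forms $p\,T_q(u)$ with $O(q)$ units. The added error is $O(q^Ce^{-q})$.

If $r=1$ and $l\le2$, replace all of $G$ by a polynomial of degree $O(q^l)$, with error $O(q^Ce^{-q})$, and use Lemma 3 directly. In both cases we take $q$ proportional to $N$. Small values of $N$ are covered by enlarging $C$.

*Large depth.* We adapt the bit extraction method (Bartlett et al., 1998; Yarotsky and Zhevnerchuk, 2020), letting the encoder supply the addresses. Only one code coordinate is needed.

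Let $q\ge2$, let $j_0$ be largest with $2^{nj_0}\le q^2$, and put $j_1=j_0+i$ with $i\ge0$. Write $Q_j(x)$ for the dyadic cell of level $j$ containing $x$. On a cell with centre $y$, use the basis $(2^j(x-y))^\alpha$, $|\alpha|_1<m$, and let $\pi_j$ be the Taylor polynomial of $f$ at $y$ of degree $m-1$.

Set $f_{j_0}=\pi_{j_0}$. Obtain $f_j-f_{j-1}$ by rounding the coefficients of $\pi_j-f_{j-1}$ to multiples of $2^{-jm}$. Then $|f-f_j|\le C2^{-jm}$, so the rounded coefficients are $2^{-jm}$ times integers bounded by $C$.

Writing these integers as signed sums of bits expresses $f_{j_1}$ as a sum with at most $C$ terms
$$\kappa(Q_j(x))\,\psi(x)\tag{7}$$
for each $j_0\le j\le j_1$. Here $|\psi|\le1$, and $\psi$ does not depend on $f$. The table $\kappa$ is bounded for $j=j_0$ and is $\{0,1\}$-valued for $j>j_0$.

Any finite string of digits from $\{0,\dots,B\}$ can be stored in one number. Given $0<\delta<1/2$, take $\eta$ so small that $\Theta(u)=\eta^{-1}\prod_{a=0}^B(u-a)$ maps each $[a-\delta,a+\delta]$ onto a set containing $[-1,B+1]$. Working backwards along the string gives a number whose successive iterates under $\Theta$ are within $\delta$ of the successive digits.

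The code of $x$ stores a string with $B=q^2$. Any function of a digit is a polynomial of degree at most $q^2$. By Lemma 3, three layers of width $C_0q$, with $C_0$ absolute, can evaluate such a function, advance to the next digit, and update three registers by quadratic polynomials. Call this a *step*. The registers are $w$, $v$ and the output, and we reset $w$ and $v$ before each term (7).

For $j=j_0$, one digit names the cell, and one step loads $\kappa$ into $v$. For $j>j_0$, put $p=\lceil2^{n(j-j_0)/2}\rceil$ and arrange the table in $q^2p$ rows of $p$ bits. Store each row as a number, using a map $\Theta'$ with $B=1$ and tolerance $\delta'$. We then load $\kappa$ in two stages.

1. The code names the row by $p$ digits, exactly one of which is nonzero. Each step adds to $w$ the row named by its position and digit, or zero if the digit is zero.
2. The code names the column by $p$ digits, one equal to 1 and the rest zero. Each step adds the digit times $w$ to $v$, and replaces $w$ by $\Theta'(w)$.

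Finally, the code supplies the first $O(1+i)$ digits of $(1+\psi(x))/2$ in base $q^2+1$. Reading them adds $v\psi(x)$ to the output, with error $O(2^{-j_1m}/(1+i))$.

Choose $\delta'$ and then $\delta$ small enough that the inexact digits cost at most $2^{-j_1m}$ in total. These choices are independent of $f$, because the tables range over a bounded set. The encoder is therefore independent of $f$.

The depth used is at most $C(2^{ni/2}+(1+i)^2)\le l_02^{ni/2}$ for a suitable $l_0$. Take $N_0=2C_0$, $q=\lfloor N/C_0\rfloor$, and $i$ largest with $l_02^{ni/2}\le l$. Carry the output through any remaining layers. Then $2^{nj_1}\ge cN^2l^2$, and the error is at most $C2^{-j_1m}\le C(Nl)^{-2m/n}$. ∎

It remains to show that Theorem 2 is sharp. We write the Hilbert curve as a product of matrices, much as Daubechies et al. (2023) do for refinable functions. The difficulty is that the factors have jumps, which we must remove without spending extra layers.

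**Theorem 4 (Approximation with the Hilbert Encoder).** *Let $\sigma$ be admissible. Fix $l\ge3$, or any $l\ge1$ if $r=1$. For each $N$ there is a level $k$ with*
$$\mathcal E(\phi_k)\le C\,(N/\log N)^{-\min\{l/s,\ 2m/n\}}.$$

*Proof.* Suppose first that $r=1$ and $l\le2$. By (1), $f\circ H$ is Hölder with exponent $1/n$. The Hölder form of Jackson's theorem gives a polynomial of degree $q^l$ within $Cq^{-l/n}$ of it. Apply Lemma 3 and take $k$ large.

Now let $l\ge3$. Let $q\ge2$ be a power of $2^s$, and define $k$ by $2^{sk}=q^l$. Let $K$ be the largest power of two with $K^n<q^2$. Put
$$D_{-1}=1,\qquad D_0=K^s,\qquad D_j=q^{j+1}\quad(1\le j\le l-1).$$
For $j\ge1$, the ratio $D_j/D_{j-1}$ is a power of $2^s$ greater than 1. If $(t,z)=\phi_k(x)$, then $\{D_{l-1}t\}=0$ and $|f(x)-f(H(t),z)|\le Cq^{-l/s}$.

*Factorisation.* Let $\Phi(\tau)$ be the vector of monomials of degree less than $m$ in the coordinates of $H(\tau)$ and $H(1-\tau)$. For $B$ a power of $2^s$ and $0\le\tau<1$, (1) gives
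$$\Phi(\tau)=A_{B,\lfloor B\tau\rfloor}\Phi(\{B\tau\})$$
with matrices bounded by $C$. Apply (2) at $y=(y',z)$, where $y'$ is the centre of the subcube of level $\log_2K$ with index $\lfloor D_0t\rfloor$. This gives
$$f(H(t),z)=v_{\lfloor D_0t\rfloor}(z)\cdot\Phi(\{D_0t\})+O(K^{-m}),$$
where the entries of each $v_i$ are bounded polynomials of degree at most $K$.

Apply the matrix identity with $B=D_j/D_{j-1}$ for $j=1,\dots,l-1$, ending at the constant vector $\Phi(0)$. We find that $f(x)$ is within $C(q^{-l/s}+q^{-2m/n})$ of a sum of at most $C$ products
$$G_0(t,z)\,G_1(t)\cdots G_{l-1}(t).\tag{8}$$
As a function of $t$, each $G_j$ is bounded by $C$, has period $1/D_{j-1}$, and is constant on the intervals $[i/D_j,(i+1)/D_j)$. Here $G_0$ is extended periodically.

*Removing the jumps.* View $G_j$ as a 1-periodic function of $D_{j-1}t$ with $B=D_j/D_{j-1}\le q^2$ steps. Shift it by $\pm1/(4B)$, convolve it with a Gaussian of variance $1/(B^2L)$, and discard the Fourier modes above $BL$. This gives trigonometric polynomials $G_j^+$ and $G_j^-$ that are within $C(e^{-L/32}+Be^{-L})$ of $G_j$ on the left and right halves of the steps respectively.

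Choose $L=O(\log q)$ to make this error at most $q^{-l}$. The $G_j^\pm$ are then bounded by $C$. If $\chi_j$ is the indicator of $\{D_jt\}<1/2$, we have
$$G_j=G_j^+\chi_j+G_j^-(1-\chi_j)+O(q^{-l}).$$

Because $D_{j+1}/D_j$ is even, $\chi_jG_{j+1}$ and $(1-\chi_j)G_{j+1}$ have the same period and step intervals as $G_{j+1}$. We can therefore pass the jumps to the next factor, for $j=0,\dots,l-2$ in turn. At the last factor they disappear, since $\chi_{l-1}=1$ at every code.

So (8) may be replaced by at most $2^l$ products $g_0g_1\cdots g_{l-1}$. Each $g_j$ is a bounded trigonometric polynomial in $2\pi D_{j-1}t$ of degree at most $LD_j/D_{j-1}$. The smoothing is linear, so $g_0$ is still a polynomial of degree at most $K$ in $z$.

*The network.* With error $O(q^{-l})$, replace $g_0$ and $g_1$ by algebraic polynomials of degrees $O(LK^s)$ and $O(Lq^2)$ in $t$. Since $K^s(K+1)^{r-1}\le Cq^2$, Lemma 3 makes both available at layer 2 with width $O(q\sqrt L)$.

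For $j\ge2$, put $\theta_j=2\pi q^jt$ and write $g_j=p(\cos\theta_j)+\sin\theta_j\,\tilde p(\cos\theta_j)$, with $p$ and $\tilde p$ of degree at most $Lq$. As a function of the cosine and sine, this expression is $q^C$-Lipschitz on $[-1,1]^2$. By (C), the cosine and sine are available at layer $j$, up to an error $q^Ce^{-q}$. Hence $g_j$ is available at layer $j+1$ with width $O(Lq)$, up to an error of the same form.

At layer $l-1$ we thus have $g_0,\dots,g_{l-2}$, $\cos\theta_{l-1}$ and $\sin\theta_{l-1}$. The full product has degree at most $Lq$ in $\cos\theta_{l-1}$ and at most 1 in each of the others. The last layer forms it with $O(Lq)$ units. Taking $q$ proportional to $N/\log N$ completes the proof. ∎

## 4 Discussion

The exponent $\beta$ has a geometric reading. An $r$-dimensional surface needs about $\epsilon^{-(n-r)}$ sheets to pass within $\epsilon$ of every point of the cube. A function of smoothness $m$ can change sign independently on about $\epsilon^{-r/m}$ patches of each sheet, and a network can handle about $N^{lr}$ patches. Equating these counts gives $\epsilon=N^{-\beta l}$. Each layer therefore adds $\beta$ to the exponent until the VC bound takes over.

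The Hilbert curve loses in two ways. It turns at every scale, so its patches are small however smooth $f$ may be. It also puts all of its folding into one code coordinate. Its gain per layer, $1/s$, is strictly less than $\beta$ unless $m=r=1$. The locality that motivates its use is exactly the property that Theorem 2 exploits.

Some restriction on $\sigma$ is necessary in the lower bounds, since Maiorov and Pinkus (1999) give an admissible transfer function for which networks of fixed size are dense. We do not know whether the lower bounds hold for $\tanh$ with unrestricted weights. Our constructions use very large weights, so we do not claim that Corollary 1 is sharp. The logarithmic factors remain open, as do the exact exponents at depths one and two when $r\ge2$.
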